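\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\one}{\mathbf 1}

\title{\bf Optimal treatment length strategies under noisily measured confounding: sharp rates in the number of landmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighting methods that time a treatment to maximize quality-adjusted lifetime assume that the recorded history explains both treatment and censoring. We show that a large number $K$ of landmarks permits a much weaker assumption. Let the odds of initiation be of order $1/K$ and those of censoring at most of that order. Both may depend on an arbitrary hidden process, provided that some function of the next record measures the rescaled odds without bias and with bounded variance. If only censoring is confounded, ordinary inverse probability weighting has bias $O(K^{-1/2})$. If initiation is also confounded, ordinary value search can select the worst strategy for every $K$. Scoring strategies with a grace period reduces the population regret to $O(K^{-1/3})$, provided that a delay of one landmark changes the prognosis by $O(1/K)$. When the measuring function lies in a known bounded class, an estimator based on $n$ patients has regret $O\{(1/K+\Gamma/n)^{1/3}\}$, where $\Gamma$ is the log-size of that class and of the strategy class. The exponents are optimal. For every continuous measurement model on a compact state space, we determine the worst-case bias and the population minimax regret up to constants, and characterize when they tend to zero.
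\end{abstract}

\section{Introduction}

\subsection{Motivation}

A patient with amyotrophic lateral sclerosis receives a feeding tube, or leaves a study, because of how ill he or she is. The analyst sees only questionnaire scores and spirometry readings, which describe the illness with error. Adjusting for them leaves some confounding at every visit.

Sun, Ertefaie, Duttweiler and Johnson (2024) estimated the best time to insert the tube, with quality-adjusted lifetime as the outcome. Their analysis requires sequential randomization given the recorded history, and they name the large number of decision points as one of its difficulties. One might expect residual confounding to accumulate over these points. We find that for a treatment that starts only once, additional decision points can remove it.

\subsection{Treatment Strategies with Hidden Confounders}

The weighting methods of Zhao and Tsiatis (1997) and Sun et al.\ (2024), and the when-to-treat method of Nie et al.\ (2021), exclude hidden confounders. Three lines of work that allow them are close to ours.

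Proximal methods (Miao et al., 2018; Ying et al., 2023; Bennett and Kallus, 2021; Gao et al., 2025) obtain exact identification. They use two proxies at each stage, subject to exclusion restrictions and completeness conditions, and solve a sequence of integral equations for bridge functions. D\'iaz (2026) uses bridge functions for informative missingness.

Long-panel methods (Blackwell and Yamauchi, 2021; Arkhangelsky and Hirshberg, 2023) are closest in spirit, since their bias also vanishes as the number of periods grows. There the confounder is permanent, and its relevant part can be recovered from a long record.

Finally, dropout may be allowed to depend on the measurement that it prevents (Diggle and Kenward, 1994; Kenward et al., 2003), usually through a parametric model or a sensitivity parameter. Zhang et al.\ (2011) show that observing a process only at visits can invalidate sequential randomization, and they use future potential outcomes to repair g-estimation.

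\subsection{Our contribution}

We allow a hidden process of any dimension and with any dynamics. Its current value need not be recoverable, even in the limit. A single proxy, recorded after each decision, suffices. It may affect later decisions and the outcome, and may be the quality-of-life score itself. In exchange, the odds of initiation and censoring must be bounded multiples of $1/K$. When initiation is confounded, a short delay in treatment must also have a small effect.

The underlying observation is that an inverse weight depends on a patient's history mainly through the \emph{cumulative} odds. The hidden and recorded odds can differ by a constant factor at every landmark. Their difference is nevertheless a difference of martingale increments in two filtrations, so it cancels in the sum. This leads to three results.

First, Theorem \ref{t1} bounds the bias of the usual weights, computed as if nothing were hidden, uniformly over all history-dependent strategies. The analyst need not know which function of the record is the proxy. Second, Theorem \ref{t2} gives a finite-sample guarantee when the proxy lies in a known bounded class. It needs no model for the hidden process, no uniqueness of the proxy and no bound on ill-posedness, and it improves as $K$ grows when the class sizes are fixed. Third, Theorem \ref{t3} shows that the population rates are sharp for each continuous measurement model on a compact state space. We are not aware of earlier rates of this kind for a time-varying confounder that cannot be recovered.

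\section{Preliminaries}

\subsection{Notation}

The full data are generated in the order
\[
(Z_1,X_1),\ D_1,\ (Z_2,X_2),\ D_2,\ \ldots,\ (Z_K,X_K),\ D_K,\ Z_{K+1},
\]
with values in standard Borel spaces. The record $Z_j$ is observed and $X_j$ is hidden. The observed event $D_j$ equals $a$ if treatment is initiated at landmark $j$, $c$ if the patient is censored there, and $0$ if neither occurs. Treatment is initiated at most once. After censoring, all variables equal $\emptyset$. Put
\[
\F_j=\sigma(\bar Z_j,\bar D_{j-1}),\qquad \G_j=\sigma(\F_j,\bar X_j),\qquad I_j=\one(D_j=0),\qquad J_j=\prod_{i<j}I_i .
\]
Here $\bar Z_j=(Z_1,\ldots,Z_j)$, $X_{K+1}$ is empty, and both filtrations are constant from $K+1$ on. Let $S$ be the landmark of initiation, with $S=K+1$ if there is none. Let $\Delta$ indicate that the patient is never censored.

For a patient who is uncensored before $j$, define the rescaled odds
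\[
a_j=K\frac{P(D_j=a\mid\G_j)}{P(D_j=0\mid\G_j)},\qquad
c_j=K\frac{P(D_j=c\mid\G_j)}{P(D_j=0\mid\G_j)},\qquad u_j=a_j+c_j .
\]
The recorded odds $\bar a_j,\bar c_j,\bar u_j$ are defined with $\F_j$ in place of $\G_j$. The letter $v$ stands for either $a$ or $c$. After a death we set $c_j=0$ and, if the patient was untreated, draw a fictitious initiation with $a_j=1$. This does not change the outcome.

\subsection{Causal Estimands and Estimating Equations}

The outcome $Y\in[0,1]$ is a function of the observed data of an uncensored patient. If $U$ is the quality-adjusted lifetime, then $Y=\one(U>x)$ gives its survival curve, and $Y=\min(U,L_U)/L_U$ gives its normalized mean restricted to $L_U$.

For $s\le K+1$, let $P^s$ be the law of the full data when the events are set to initiation at $s$ and no censoring, all other conditional laws being unchanged. Write $P^\infty=P^{K+1}$. These are the counterfactual laws if consistency and sequential randomization hold given the \emph{hidden} history $\G_j$ (Robins, 1986). Define the prognosis $G_s=E^s(Y\mid\G_s)$.

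A treatment length strategy is a stopping time $\tau\in\{1,\ldots,K+1\}$ of the untreated record. An example is the first $j$ with $\eta^\top Z_j\ge0$. Its value is
\[
R(\tau)=\sum_{s=1}^{K+1}E^s\{\one(\tau=s)Y\}=E^\infty G_\tau .
\]
The regret of $\hat\tau$ is $\sup_\tau R(\tau)-R(\hat\tau)$, where the supremum runs over all strategies unless a class is named.

\section{Estimation}

\subsection{Weighting with a Grace Period}

A grace period (Cain et al., 2010) of length $m\in\{1,\ldots,K\}$ spreads initiation over $m$ landmarks. Put $q_s=m^{-1}\one(\tau\le s<\tau+m)$ for $s\le K$ and $q_{K+1}=1-\sum_{s\le K}q_s$. Weighting by the recorded odds estimates
\begin{equation}\label{naive}
\bar R_m(\tau)=E\Big[\Delta\,q_S\Big(\frac K{\bar a_S}\Big)^{\one(S\le K)}\prod_{j=1}^K\Big(1+\frac{\bar u_j}K\Big)\,Y\Big].
\end{equation}
For $m=1$ this is the ordinary g-formula. Apart from conventions on the order of events within an interval, it is the population solution of the estimating equation of Sun et al.\ (2024). The grace period is used only to score strategies; the selected $\tau$ is deployed without it.

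\subsection{Estimation with a Class of Candidate Proxies}\label{est}

The recorded odds depend on the whole history and may be hard to model. The following estimator avoids them. Let $\B$ be a finite class of candidates $b=(b_j^a,b_j^c)_{j\le K}$. Each $b_j^v$ is $\F_{j+1}$-measurable and is intended as a noisy measurement of $v_j$. We set $b_j^a=0$ after initiation. Let $B$ be the constant in Assumptions \ref{a1} and \ref{a4} below, and put $M=\lceil Bm\rceil$.

Given $b$ and $\tau$, open a window at $\tau$. Close it when the measured odds have added up to $m$, or after $M$ landmarks:
\[
O_j=J_j\,\one\Big(\tau\le j<\tau+M,\ \ \sum_{i=\tau}^k b_i^a<m\text{ for all }\tau\le k<j\Big),\quad j\le K,
\]
with $O_{K+1}=0$. The indicator $O_j$ is $\F_j$-measurable. Give the patient the weight
\[
V^{b,\tau}=\Delta\exp\Big\{\frac1K\sum_jI_j(b_j^a+b_j^c)\Big\}
\Big[\frac Km O_S+\one(S=K+1<\tau+M)\Big(1-\frac1m\sum_jO_jb_j^a\Big)\Big].
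\]
The second term in brackets handles windows that reach the end of follow-up.

To select $b$ we use four moment conditions, specified as follows.
\[
\begin{array}{c|cccc}
k&v&\chi_j&g&\ell\\\hline
1&a&J_j\one(j<\tau)&1&K\\
2&c&J_j\one(j<\tau)&1&K\\
3&a&O_j&K/m&M\\
4&c&O_S\one(S<j)&K/m&K
\end{array}
\]
For a competitor $\tilde b\in\B$, let $\Xi_j=\sum_{i\le j}\chi_iI_i(b_i^v-\tilde b_i^v)$ and
\begin{equation}\label{mom}
T_k(b,\tilde b,\tau)=g\sum_{j=1}^K\chi_j\frac{\Xi_{j-1}}{(\ell+\Xi_{j-1}^2)^{1/2}}
\Big\{\frac{I_jb_j^v}K-\one(D_j=v)\Big\}.
\end{equation}
Thus the instrument is the disagreement between the two candidates that has accumulated so far in the patient's own record. With $\Pn$ the average over $n$ independent patients and $\T$ a class of strategies, define
\[
\hat b_\tau=\arg\min_{b\in\B}\max_{k,\tilde b}|\Pn T_k(b,\tilde b,\tau)|,\qquad
\hat R(\tau)=\Pn\big(V^{\hat b_\tau,\tau}Y\big),\qquad
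\hat\tau=\arg\max_{\tau\in\T}\hat R(\tau).
\]
Ties in $\B$ are broken in a fixed order. Minimax moment estimation is familiar (Dikkala et al., 2020). The point of these particular instruments is that they directly control the cumulative errors that enter the weight.

\section{Theoretical properties}

\subsection{Coarsening assumptions}

\begin{assumption}[Bounded odds]\label{a1}
There is $B\ge1$ such that $0\le c_j\le B$, and $B^{-1}\le a_j\le B$ while the patient is untreated.
\end{assumption}

\begin{assumption}[Short delays]\label{a2}
There is $L\ge1$ such that $|E^\infty(G_{s+1}\mid\G_s)-G_s|\le L/K$ for $s\le K$.
\end{assumption}

\begin{assumption}[Noisy measurement]\label{a3}
There are $\alpha,\sigma\ge0$, an integer $r\ge1$ and $\F_{j+r}$-measurable variables $b_j^v$ such that, for all $j\le K$ and $v\in\{a,c\}$,
\[
E\big\{|v_j-E(b_j^v\mid\G_j,D_j=0)|\ \big|\ \F_j,D_j=0\big\}\le\alpha,\qquad
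\operatorname{var}(b_j^v\mid\F_j,D_j=0)\le\sigma^2 .
\]
\end{assumption}

Throughout, $C$ denotes a positive constant that depends only on $B$ and may change from line to line.

The scaling in Assumption \ref{a1} is natural because the probabilities of initiation at the $K$ landmarks sum to at most one; Nie et al.\ (2021) use the same scaling. It lets hidden variables change the odds of initiation by a factor $B^2$ at every landmark. Assumption \ref{a2} limits the effect of postponing treatment by one landmark. It imposes no smoothness on the course of the disease.

Assumption \ref{a3} replaces sequential randomization, which is the case $b_j^v=v_j$ and $\alpha=\sigma=0$. It says that what drives an event would have shown, on average, in the next $r$ records had the event not occurred. It holds with $\alpha=0$ and $r=1$ in the following cases.
\begin{enumerate}
\item[(i)] The odds are any function of $\F_j$ and of the record that would be taken at landmark $j+1$ in the absence of an event. Here $b_j^v=v_j$ on $\{D_j=0\}$ and $\sigma\le B/2$.
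\item[(ii)] The odds depend on $\F_j$ and on a finite hidden state. The next record misclassifies that state through a fixed matrix with linearly independent rows.
\item[(iii)] The odds are logistic, $v_j=\exp(h_j+\beta X_j)$ with $h_j$ being $\F_j$-measurable. The next record contains $Z^0_{j+1}=X_j+N(0,\varsigma^2)$, with noise independent of $(\G_j,D_j)$. Take $b_j^v=\exp(h_j+\beta Z^0_{j+1}-\beta^2\varsigma^2/2)$, as in the corrected scores of Nakamura (1990).
\end{enumerate}
The slack $\alpha$ absorbs changes of state before the next visit, and deaths that prevent the measurement.

\subsection{Weighting by the Recorded Odds}

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1} and \ref{a3} hold.
\begin{enumerate}
\item[(1)] If every $a_j$ is $\F_j$-measurable, so that only censoring is confounded, then
\[
\sup_\tau|\bar R_1(\tau)-R(\tau)|\le C\{\alpha+\sigma(r/K)^{1/2}\}.
\]
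\item[(2)] If Assumption \ref{a2} holds, then for every $m\le K$, whether or not initiation is confounded,
\[
\sup_\tau|\bar R_m(\tau)-R(\tau)|\le C\{\alpha+\sigma(r/m)^{1/2}+L(m-1)/K\}.
\]
\end{enumerate}
\end{theorem}

A maximizer of $\bar R_m$ over any class has regret, relative to that class, at most twice the bound. For $\alpha=0$ and fixed $\sigma,r,L$, the choice $m=\lceil K^{2/3}\rceil$ gives $O(K^{-1/3})$.

\begin{remark}[Ordinary value search fails]
Let $\xi$ be a hidden fair coin, let $Z_1$ be constant, and let all later records show $\xi$. Take $a_j=1+\xi$, $c_j=0$, and $Y$ Bernoulli with mean $\xi/2+(S-1)/(50K)$. The assumptions hold with $B=2$, $L=r=1$, $\alpha=0$ and $\sigma=1/2$. Immediate treatment is the worst strategy. Its score is nevertheless
\[
\bar R_1(1)=\tfrac12P(\xi=1\mid D_1=a)=\frac{K+1}{3K+4}\ge\frac27 .
\]
Every other strategy scores at most $\frac12P(\xi=1\mid D_1=0)+\frac1{50}\le0.27$. So maximizing $\bar R_1$ has regret $1/50$ for every $K$.
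\end{remark}

\subsection{Finite Sample Guarantee}

\begin{assumption}[Candidate proxies]\label{a4}
All members of $\B$ satisfy $|b_j^v|\le B$, and some $b^*\in\B$ satisfies Assumption \ref{a3} with $r=1$ and slack $\alpha$.
\end{assumption}

Let $N$ be the largest number of distinct vectors of initiation times that $\T$ produces on $n$ records, and put $\Gamma=\log(2N|\B|)$. We assume that suprema over $\T$ are measurable.

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold, and that $\epsilon=1/K+\Gamma/n$ satisfies $L\epsilon\le1$. Take $m=\lceil K(\epsilon/L^2)^{1/3}\rceil$ in Section \ref{est}. Then
\[
E\sup_{\tau\in\T}|\hat R(\tau)-R(\tau)|\le C\Big[\alpha+\Big\{L\Big(\frac1K+\frac\Gamma n\Big)\Big\}^{1/3}\Big].
\]
The expected regret of $\hat\tau$ relative to $\T$ is at most twice this bound.
\end{theorem}

For linear rules with $d$ coefficients, Sauer's lemma gives $N\le(nK+1)^d$. A Lipschitz family of proxies with $p$ bounded parameters can be replaced by a $1/n$-net in the supremum norm, which adds $1/n$ to $\alpha$. Then $\Gamma=O\{d\log(nK)+p\log n\}$.

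\subsection{Sharp Rates for Each Measurement Model}

Let $\mathcal X$ be a compact metric space and let $\lambda:\mathcal X\to[B^{-1},B]$ be continuous. Let $\kappa(\cdot\mid x)$ be a Markov kernel that is continuous in total variation, and write $\kappa b(x)=\int b(z)\kappa(dz\mid x)$. Define
\[
\omega(\varepsilon)=\inf_{b_0\in\mathbb R,\ b\text{ bounded}}
\big\{\|\lambda-b_0-\kappa b\|_\infty+\varepsilon\|\kappa(b^2)\|_\infty^{1/2}\big\}.
\]
The model $\M$ consists of the laws that satisfy Assumption \ref{a1} and are of one of two kinds.
\begin{itemize}
\item There are no hidden variables.
\item There are components $X_j^0\in\mathcal X$ of $X_j$ and $Z^0_{j+1}$ of $Z_{j+1}$ such that $Z^0_{j+1}$ has law $\kappa(\cdot\mid X_j^0)$ given $\G_j$ and $D_j=0$. Each of $c_j$ and, before initiation, $a_j$ either equals $\lambda(X_j^0)$ or is $\F_j$-measurable.
\end{itemize}
Including the first kind means that a procedure must remain valid under sequential randomization. Let $\M_c$ be the submodel in which every $a_j$ is $\F_j$-measurable. Let $\M_L$ be the submodel in which Assumption \ref{a2} holds.

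\begin{theorem}\label{t3}
For every such $(\kappa,\lambda)$, every $K$ and every $L\ge1$, the following hold, where $\asymp$ denotes equality up to factors depending only on $B$.
\begin{enumerate}
\item[(1)] $\displaystyle\sup_{P\in\M_c}\sup_\tau|\bar R_1(\tau)-R(\tau)|\asymp\omega(K^{-1/2})$.
\item[(2)] Let $\hat\tau$ range over all procedures, possibly randomized, that are given the exact law of the observed data. Then
\[
\inf_{\hat\tau}\sup_{P\in\M_L}\Big\{\sup_\tau R(\tau)-ER(\hat\tau)\Big\}\asymp
\Omega_K:=\min_{1\le m\le K}\Big\{\omega(m^{-1/2})+\frac{L(m-1)}K\Big\}.
\]
\end{enumerate}
\end{theorem}

The upper bound in part (2) is attained by \eqref{naive}. Hence, up to constants, the only use of knowing the measurement model is to choose the length of the grace period. For $L=K$, Assumption \ref{a2} is vacuous and $\Omega_K\ge\min\{\omega(1),1\}$. So that assumption cannot simply be dropped.

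\begin{corollary}\label{c1}
Fix $\kappa$, $\lambda$ and $L$. Each quantity in Theorem \ref{t3} tends to zero as $K\to\infty$ if and only if
\begin{equation}\label{comp}
\pi\kappa=\pi'\kappa\ \Longrightarrow\ \pi\lambda=\pi'\lambda\qquad\text{for all probability measures }\pi,\pi'\text{ on }\mathcal X .
\end{equation}
If $\lambda$ is nonconstant and $\lambda=\kappa b$ with $\|\kappa(b^2)\|_\infty<\infty$, their exact orders are $K^{-1/2}$ and $K^{-1/3}$.
\end{corollary}

For example, \eqref{comp} holds for every continuous $\lambda$ on a compact interval under additive Gaussian error of any positive variance.

\begin{corollary}\label{c2}
Let $B\ge2$ and $1\le L\le\min(n,K)$, and let $\T$ consist of immediate treatment and no treatment. There is a class $\B$ with at most two members for which the following holds. Every procedure based on $n$ patients has expected regret relative to $\T$ at least $C^{-1}\{L/\min(n,K)\}^{1/3}$ under some law that satisfies Assumptions \ref{a1}, \ref{a2} and \ref{a4} with $\alpha=0$.
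\end{corollary}

Thus, for $\alpha=0$, the dependence of Theorem \ref{t2} on $n$, $K$ and $L$ cannot be improved.

\section{Discussion}

Under the assumptions above, landmarks and patients enter the optimal regret symmetrically, apart from the complexity $\Gamma$. Once $n/\Gamma$ exceeds $K$, recruiting more patients does not improve the worst-case rate, whereas more visits with fresh measurements do.

There are limits to this conclusion. Assumption \ref{a3} cannot be verified from the data, and a cause of treatment that never shows in the record contributes to $\alpha$ however large $K$ is. Our constants grow exponentially in $B$, so the bounds do not by themselves validate an analysis with thirty visits. The lower bounds concern $r=1$ and a binary outcome ascertained after the last landmark, such as $\one(U>x)$ for a late $x$. The estimator of Section \ref{est} uses exhaustive search. We have not studied its numerical performance, confidence intervals, or the sharpness of the dependence on $\Gamma$.

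\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Arkhangelsky, D. and Hirshberg, D. (2023) Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.

Bennett, A. and Kallus, N. (2021) Proximal reinforcement learning: efficient off-policy evaluation in partially observed Markov decision processes. arXiv:2110.15332.

Blackwell, M. and Yamauchi, S. (2021) Adjusting for unmeasured confounding in marginal structural models with propensity-score fixed effects. arXiv:2105.03478.

Boucheron, S., Lugosi, G. and Massart, P. (2013) \emph{Concentration Inequalities}. Oxford University Press.

Cain, L. E., Robins, J. M., Lanoy, E., Logan, R., Costagliola, D. and Hern\'an, M. A. (2010) When to start treatment? A systematic approach to the comparison of dynamic regimes using observational data. \emph{Int. J. Biostat.}, 6.

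Cesa-Bianchi, N. and Lugosi, G. (2006) \emph{Prediction, Learning, and Games}. Cambridge University Press.

D\'iaz, I. (2026) Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.

Diggle, P. and Kenward, M. G. (1994) Informative drop-out in longitudinal data analysis. \emph{Appl. Statist.}, 43.

Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020) Minimax estimation of conditional moment models. \emph{NeurIPS}, 33.

Donoho, D. L. and Liu, R. C. (1991) Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19.

Fan, K. (1953) Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39.

Gao, Y., Bai, Y. and Cui, Y. (2025) On multiple robustness of proximal dynamic treatment regimes. arXiv:2510.20451.

Kenward, M. G., Molenberghs, G. and Thijs, H. (2003) Pattern-mixture models with proper time dependence. \emph{Biometrika}, 90.

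Mertens, J.-F. and Zamir, S. (1977) The maximal variation of a bounded martingale. \emph{Israel J. Math.}, 27.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018) Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105.

Nakamura, T. (1990) Corrected score function for errors-in-variables models. \emph{Biometrika}, 77.

Nie, X., Brunskill, E. and Wager, S. (2021) Learning when-to-treat policies. \emph{J. Am. Statist. Ass.}, 116.

Polyanskiy, Y. and Wu, Y. (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Robins, J. M. (1986) A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling}, 7.

Sun, H., Ertefaie, A., Duttweiler, L. and Johnson, B. A. (2024) Constructing optimal treatment length strategies to maximize quality-adjusted lifetimes. arXiv:2412.05108.

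Tsybakov, A. B. (2009) \emph{Introduction to Nonparametric Estimation}. Springer.

Ying, A., Miao, W., Shi, X. and Tchetgen Tchetgen, E. J. (2023) Proximal causal inference for complex longitudinal studies. \emph{J. R. Statist. Soc. B}, 85.

Zhang, M., Joffe, M. M. and Small, D. S. (2011) Causal inference for continuous-time processes when covariates are observed only at discrete times. \emph{Ann. Statist.}, 39.

Zhao, H. and Tsiatis, A. A. (1997) A consistent estimator for the distribution of quality adjusted survival time. \emph{Biometrika}, 84.
\par}

\appendix
\section{Appendix}
\numberwithin{equation}{section}
\setcounter{equation}{0}

By the definition of $P^s$,
\begin{equation}\label{dens}
\frac{dP^s}{dP}=\Delta\,\one(S=s)\Big(\frac K{a_s}\Big)^{\one(s\le K)}\prod_{j=1}^K\Big(1+\frac{u_j}K\Big).
\end{equation}
The product lies in $[1,e^{2B}]$. In particular $dP^\infty/dP\le e^{2B}J_{K+1}$. The laws $P^s$ and $P^\infty$ agree on $\G_s$. The definition of the odds gives
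\begin{equation}\label{odds}
K\,P(D_j=v\mid\G_j)=E(I_jv_j\mid\G_j),\qquad\text{and hence}\qquad \bar v_j=E(v_j\mid\F_j,D_j=0).
\end{equation}
So the recorded odds also obey the bounds in Assumption \ref{a1}.

\begin{lemma}[Cancellation]\label{l1}
Suppose that Assumption \ref{a3} holds. Let $w_j$ be $\F_j$-measurable, with $\sum_j|w_j|\le A_1$ and $\sum_jw_j^2\le A_2^2$ for constants $A_1,A_2$. For either $\tilde v_j=\bar v_j$ or $\tilde v_j=b_j^v$, and every $k$,
\[
E\Big\{\max_l\Big|\sum_{j=k}^lw_jI_j(v_j-\tilde v_j)\Big|\ \Big|\ \F_k\Big\}\le2\alpha A_1+4\sigma r^{1/2}A_2 .
\]
\end{lemma}

\begin{proof}
Write $b_j=b_j^v$. Let $b_j^{\G}$ and $b_j^{\F}$ be its conditional means given $(\G_j,D_j=0)$ and $(\F_j,D_j=0)$. Put $e_j=v_j-b_j^{\G}$ and $\bar e_j=E(e_j\mid\F_j,D_j=0)$. By \eqref{odds},
\[
v_j-b_j=e_j-(b_j-b_j^{\G}),\qquad v_j-\bar v_j=(e_j-\bar e_j)+(b_j-b_j^{\F})-(b_j-b_j^{\G}).
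\]
The terms $e_j$ and $\bar e_j$ contribute at most $2\alpha A_1$.

The variable $w_jI_j(b_j-b_j^{\G})$ is $\G_{j+r}$-measurable and has mean zero given $\G_j$. Its second moment given $\F_j$ is at most $w_j^2\sigma^2$. Along each residue class of $j$ modulo $r$, these variables are therefore martingale differences. Doob's $L^2$ inequality bounds the contribution of a class by $2\sigma\{E(\sum_{\rm class}w_j^2\mid\F_k)\}^{1/2}$. By the Cauchy--Schwarz inequality, the $r$ classes contribute at most $2\sigma r^{1/2}A_2$. The same argument in the filtration $(\F_j)$ applies to $b_j-b_j^{\F}$.
\end{proof}

\begin{lemma}[Short windows]\label{l2}
Let $k\ge0$ be an integer. For $s\le K+1$, let $z_s$ be $\G_s$-measurable and zero unless $\tau\le s\le\tau+k$. Suppose that $\sum_s|z_s|\le A$ for a constant $A$. Under Assumption \ref{a2},
\[
\Big|E^\infty\sum_sz_sG_s-R(\tau)\Big|\le E^\infty\Big|\sum_sz_s-1\Big|+(A+1)Lk/K .
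\]
\end{lemma}

\begin{proof}
Let $t=\min(\tau+k,K+1)$. On $\{\tau\le s\le t\}$, the time $t$ is $\G_s$-measurable. Iterating Assumption \ref{a2} gives $|E^\infty(G_t\mid\G_s)-G_s|\le Lk/K$ on that event. Thus $E^\infty\sum_sz_sG_s$ is within $ALk/K$ of $E^\infty(G_t\sum_sz_s)$. Likewise $R(\tau)$ is within $Lk/K$ of $E^\infty G_t$. The claim follows because $0\le G_t\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Put $\rho_s=a_s/\bar a_s\le B^2$ for $s\le K$, $\rho_{K+1}=1$, and $W=\prod_j(1+\bar u_j/K)/(1+u_j/K)$. By \eqref{dens},
\begin{equation}\label{rep}
\bar R_m(\tau)=\sum_sE^s(q_s\rho_sWY).
\end{equation}

\subsubsection*{Step 1: Removing $W$}

Let $\varepsilon=\alpha+\sigma(r/K)^{1/2}$, $d_j=u_j-\bar u_j$, and
\[
\Lambda_{k,l}=\frac1K\Big|\sum_{j=k}^lI_jd_j\Big|+\frac{2B}{K^2}\sum_{j=k}^lI_j|d_j| .
\]
Lemma \ref{l1} with a single nonzero weight gives $E(I_j|d_j|\mid\F_j)\le C(\alpha+\sigma r^{1/2})\le CK\varepsilon$. Applying it again with $w_j=1/K$, we obtain
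\begin{equation}\label{lam}
E(\max_l\Lambda_{k,l}\mid\F_k)\le C\varepsilon .
\end{equation}
For $x,y\ge0$ we have $|\log(1+x)-\log(1+y)-(x-y)|\le|x-y|\max(x,y)$. Also $|\log W|\le2B$. Hence, $P^s$-almost surely,
\[
|W-1|\le e^{2B}\big(\Lambda_{1,s-1}+|d_s|/K+\Lambda_{s+1,K}\big),
\]
where the last two terms are absent if $s=K+1$.

The first two terms are $\G_s$-measurable, so their expectations can be taken under $P^\infty$. Since $\sum_sq_sJ_s\le1$,
\[
\sum_sE^s(q_s\Lambda_{1,s-1})\le e^{2B}E\max_l\Lambda_{1,l}\le C\varepsilon,\qquad
\sum_{s\le K}E^s(q_s|d_s|)\le e^{2B}\sum_{s\le K}E(q_sJ_sI_s|d_s|)\le CK\varepsilon .
\]
For the third term we use \eqref{dens}, then \eqref{lam} with $k=s+1$, and then $P(S=s\mid\F_s)\le BJ_s/K$:
\[
E^s(q_s\Lambda_{s+1,K})\le CK\,E\{q_s\one(S=s)\Lambda_{s+1,K}\}\le C\varepsilon\,E(q_sJ_s).
\]
Summing over $s$ gives $\sum_sE^s(q_s|W-1|)\le C\varepsilon$. By \eqref{rep},
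\begin{equation}\label{step1}
\Big|\bar R_m(\tau)-E^\infty\sum_sq_s\rho_sG_s\Big|\le C\varepsilon .
\end{equation}
In part (1), $\rho_s=1$ and $q_s=\one(\tau=s)$, so \eqref{step1} is the claim.

\subsubsection*{Step 2: Selection at the time of initiation}

Apply Lemma \ref{l2} with $z_s=q_s\rho_s$, $k=m-1$ and $A=B^2$. Under $P^\infty$,
\[
\sum_sz_s-1=\sum_{s\le K}w_sI_s(a_s-\bar a_s),\qquad w_s=q_sJ_s/\bar a_s ,
\]
with $w_s=0$ when $J_s=0$. Here $\sum_sw_s\le B$ and $\sum_sw_s^2\le B^2/m$. By \eqref{dens} and Lemma \ref{l1},
\[
E^\infty\Big|\sum_sz_s-1\Big|\le C\{\alpha+\sigma(r/m)^{1/2}\}.
\]
Together with \eqref{step1} and $m\le K$, this proves part (2). \qed

\subsection{Proof of Theorem \ref{t2}}

Fix any $m\le K$, and note that $M\le2Bm$. For $b^*$ we may take $\sigma=B$. At most $M$ of the $O_j$ are nonzero, so
\begin{equation}\label{open}
P(O_S=1)=\sum_jE\{O_jP(D_j=a\mid\F_j)\}\le MB/K\le Cm/K .
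\end{equation}
For each row $k$ of the table in Section \ref{est}, define
\[
\mathcal E_k(b,\tau)=\frac gK\,E\Big|\sum_j\chi_jI_j(b_j^v-v_j)\Big| .
\]

\subsubsection*{Step 1: The cumulative errors control the bias}

We show that for every $b\in\B$ and every $\tau$,
\begin{equation}\label{bias}
|E(V^{b,\tau}Y)-R(\tau)|\le C\Big\{\sum_k\mathcal E_k(b,\tau)+\frac1m+\frac{Lm}K\Big\}.
\end{equation}
Under $P^\infty$, let $H=m^{-1}\sum_jO_ja_j$ and $H^b=m^{-1}\sum_jO_jb_j^a$. Put
\[
z_s=a_sO_s/m\quad(s\le K),\qquad z_{K+1}=\one(K+1<\tau+M)(1-H^b).
\]
These satisfy the conditions of Lemma \ref{l2} with $k=M-1$ and $A\le C$. By \eqref{dens},
\[
E(V^{b,\tau}Y)=\sum_sE^s(z_sW^bY),\qquad
W^b=\frac{\exp\{K^{-1}\sum_jI_j(b_j^a+b_j^c)\}}{\prod_j(1+u_j/K)} .
\]
When $z_s\ne0$, at most $M$ landmarks lie in $[\tau,s]$. So, $P^s$-almost surely on that event,
\[
|W^b-1|\le\frac CK\Big\{\Big|\sum_{j<\tau}I_j(b_j^a+b_j^c-u_j)\Big|+\Big|\sum_{j>s}I_j(b_j^c-c_j)\Big|+m\Big\}.
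\]
Multiply by $|z_s|$, take $E^s$ and sum over $s$. The first sum is $\G_s$-measurable on $\{\tau\le s\}$, so it can be evaluated under $P^\infty$. It contributes at most $C(\mathcal E_1+\mathcal E_2)$. For $s\le K$, \eqref{dens} gives $z_s\,dP^s/dP\le e^{2B}(K/m)O_s\one(S=s)$. So the second sum contributes at most $C\mathcal E_4$. The last term contributes at most $Cm/K$.

It remains to bound $|\sum_sz_s-1|$ under $P^\infty$. There are three cases.
\begin{itemize}
\item If $K+1<\tau+M$, then $\sum_sz_s-1=H-H^b$.
\item Otherwise $\sum_sz_s=H$. If the measured odds reach $m$ within the window, then $1\le H^b\le1+B/m$.
\item If they do not, the window has $M$ landmarks, and $H^b<1\le H$ because $a_j\ge1/B$.
\end{itemize}
In every case $|\sum_sz_s-1|\le|H-H^b|+B/m$. Since $E^\infty|H-H^b|\le e^{2B}\mathcal E_3$, Lemma \ref{l2} gives \eqref{bias}.

\subsubsection*{Step 2: The moments control the cumulative errors}

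Fix a row $k$. We have $\sum_j\chi_j\le\ell$. Using \eqref{open} for $k=4$,
\begin{equation}\label{size}
\frac gKE\sum_j\chi_j\le C,\qquad \frac{g\ell^{1/2}}K\,P(\chi_j=1\text{ for some }j)\le Cm^{-1/2}.
\end{equation}
Let $\psi(x)=(\ell+x^2)^{1/2}$. The instrument in \eqref{mom} is $\psi'(\Xi_{j-1})$. It lies in $[-1,1]$ and, like $\chi_j$, is $\F_j$-measurable. By \eqref{odds}, Assumption \ref{a4} and \eqref{size},
\begin{equation}\label{mean}
\Big|ET_k(b,\tilde b,\tau)-\frac gKE\sum_j\chi_j\psi'(\Xi_{j-1})I_j(b_j^v-b_j^{*v})\Big|\le C\alpha .
\end{equation}
In particular, $|ET_k(b^*,\tilde b,\tau)|\le C\alpha$ for every $\tilde b$.

Now take $\tilde b=b^*$. We use a potential argument of the kind used in online prediction (Cesa-Bianchi and Lugosi, 2006). We have $0\le\psi''\le\ell^{-1/2}$. At most $\ell$ increments of $\Xi$ are nonzero, and each has size at most $2B$. Taylor's theorem gives, on every path,
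\[
|\Xi_K|\le\psi(\Xi_K)\le\sum_j\psi'(\Xi_{j-1})(\Xi_j-\Xi_{j-1})+(1+2B^2)\ell^{1/2}.
\]
If all $\chi_j$ vanish, both $\Xi_K$ and the sum are zero. So \eqref{size} and \eqref{mean} yield
\[
(g/K)E|\Xi_K|\le ET_k(b,b^*,\tau)+C(\alpha+m^{-1/2}).
\]
We also have
\[
\frac gKE\Big|\sum_j\chi_jI_j(b_j^{*v}-v_j)\Big|\le C(\alpha+m^{-1/2}).
\]
For $k\le3$ this is Lemma \ref{l1} with $w_j=g\chi_j/K$. For $k=4$, apply that lemma with $w_j=1/K$ conditionally on $\F_{s+1}$, multiply by $(K/m)O_s\one(S=s)$, sum over $s$, and use \eqref{open}. The triangle inequality now gives
\begin{equation}\label{cert}
\mathcal E_k(b,\tau)\le ET_k(b,b^*,\tau)+C(\alpha+m^{-1/2}).
\end{equation}

\subsubsection*{Step 3: Sampling error}

Let $\zeta=\sup_f|\Pn f-Pf|$, where $f$ ranges over all $T_k(b,\tilde b,\tau)$ and $V^{b,\tau}Y$. Each $f$ satisfies $|f|\le C\{1+(K/m)O_S\}$ for its own window. By \eqref{open}, $\|f\|_\infty\le F$ and $Pf^2\le F$ with $F=CK/m$.

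Each $f$ depends on $\tau$ only through its decisions along the untreated part of the record. So the class has at most $N'=5N|\B|^2$ restrictions to any sample, and $\log(2N')\le C\Gamma$.

Let $\mathcal R=E\sup_f|n^{-1}\sum_i\varepsilon_if_i|$, where the $\varepsilon_i$ are independent random signs and $f_i$ is the value for patient $i$. The maximal inequality for finitely many sub-Gaussian variables, symmetrization and contraction (Boucheron et al., 2013, Chapters 2 and 11) give
\[
\mathcal R^2\le\frac{2\log(2N')}n\,E\sup_f\Pn f^2\le\frac{2\log(2N')}n(F+8F\mathcal R),\qquad E\zeta\le2\mathcal R .
\]
Solving the quadratic inequality,
\[
E\zeta\le C\Big\{\Big(\frac{K\Gamma}{mn}\Big)^{1/2}+\frac{K\Gamma}{mn}\Big\}.
\]

\subsubsection*{Step 4: Conclusion}

For every $\tau$, the criterion that defines $\hat b_\tau$ is at most $C\alpha+\zeta$ at $b^*$, and hence also at $\hat b_\tau$. Therefore $PT_k(\hat b_\tau,b^*,\tau)\le C\alpha+2\zeta$. The bounds \eqref{bias} and \eqref{cert} hold for all $b$, so
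\[
\sup_{\tau\in\T}|\hat R(\tau)-R(\tau)|\le C(\alpha+m^{-1/2}+Lm/K+\zeta).
\]
Let $h=(\epsilon/L^2)^{1/3}$. Since $L\epsilon\le1\le L$, we have $1/K\le\epsilon\le h\le1$. Thus $m=\lceil Kh\rceil$ satisfies $Kh\le m\le\min(2Kh,K)$. It follows that
\[
\frac{Lm}K\le2(L\epsilon)^{1/3},\qquad \frac1m+\frac{K\Gamma}{mn}=\frac{K\epsilon}m\le(L\epsilon)^{2/3}\le1 .
\]
Taking expectations proves the bound. The regret of $\hat\tau$ is at most $2\sup_{\T}|\hat R-R|$. \qed

\subsection{Proof of Theorem \ref{t3}}

The function $\omega$ is an infimum of nonnegative, nondecreasing affine functions. So it is nondecreasing, continuous at zero, and satisfies $\omega(t\varepsilon)\le t\omega(\varepsilon)$ for $t\ge1$. Taking $b=0$ shows that $\omega\le B/2$.

For any $(b_0,b)$, every law in $\M$ satisfies Assumption \ref{a3} with $r=1$, $\alpha=\|\lambda-b_0-\kappa b\|_\infty$ and $\sigma^2=\|\kappa(b^2)\|_\infty$. Both upper bounds therefore follow from Theorem \ref{t1}, using arbitrarily accurate near-maximizers of $\bar R_m$ in part (2). We turn to the lower bounds.

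\subsubsection*{Step 1: Two distributions of the hidden state}

We claim that for every $\varepsilon\ge0$ there are probability measures $\pi^\delta$ on $\mathcal X$, for $0\le\delta\le\omega(\varepsilon)$, such that
\begin{equation}\label{dual}
\pi^\delta\lambda=\pi^0\lambda+\delta,\qquad |(\pi^\delta-\pi^0)\kappa b|^2\le2\varepsilon^2\mu\kappa(b^2)
\end{equation}
for all bounded $b$ and all mixtures $\mu$ of $\pi^0$ and $\pi^\delta$. This is the duality of Polyanskiy and Wu (2019) for the modulus of Donoho and Liu (1991). We give the short argument.

For a triple $\nu=(\nu_0,\nu_1,\nu_2)$ of probability measures, put
\[
\Phi(b,\nu)=\tfrac12(\nu_1-\nu_0)(\lambda-\kappa b)+\varepsilon\{\nu_2\kappa(b^2)\}^{1/2}.
\]
Since $\inf_{b_0}\|f-b_0\|_\infty$ is half the oscillation of $f$, we have $\omega(\varepsilon)=\inf_b\max_\nu\Phi$. The function $\Phi$ is convex in $b$. It is concave and weakly continuous in $\nu$, which ranges over a compact convex set. Under these conditions the infimum and maximum can be exchanged (Fan, 1953, Theorem 2). Hence some $\nu$ satisfies $\Phi(b,\nu)\ge\omega(\varepsilon)$ for all $b$.

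Taking $b=0$ gives $\frac12(\nu_1-\nu_0)\lambda\ge\omega(\varepsilon)$. Replacing $b$ by $tb$ and letting $t\to\pm\infty$ gives $\frac12|(\nu_1-\nu_0)\kappa b|\le\varepsilon\{\nu_2\kappa(b^2)\}^{1/2}$. Put $\pi^0=(\nu_0+\nu_2)/2$, and choose $\pi^\delta$ on the segment from $\pi^0$ to $(\nu_1+\nu_2)/2$. Every measure on this segment is at least $\nu_2/2$, which proves \eqref{dual}.

\subsubsection*{Step 2: A slowly revealed frailty}

The construction releases information in many small steps, as in the extremal martingales of Mertens and Zamir (1977). Let $\xi$ be a fair coin included in $X_1$, and let $Z_1$ be constant. Fix numbers $\delta_j\in[0,\omega(\varepsilon)]$. The total odds before initiation will be $u(X_j^0)$, where $u$ is $1+\lambda$ or $\lambda$.

While no event has occurred, draw $X_j^0$ given the past from the law proportional to
\[
\{1+u(x)/K\}\,\pi^{\xi\delta_j}(dx).
\]
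If $D_j=0$, draw $Z_{j+1}=Z^0_{j+1}$ from $\kappa(\cdot\mid X_j^0)$. After initiation, hold the state at a fixed point $x_0$ and draw all records from $\kappa(\cdot\mid x_0)$. Append the outcome $Y$, specified below, to $Z_{K+1}$.

Given $\xi$ and an event-free record, $X_j^0$ has law $\pi^{\xi\delta_j}$ conditionally on $D_j=0$. The event governed by $\lambda$ has rescaled odds $\lambda_0+\xi\delta_j$, where $\lambda_0=\pi^0\lambda$.

Let $Q$ be the law of the event-free record with transitions $P(Z_{j+1}\in\cdot\mid\F_j,D_j=0)$. On event-free records, put
\[
p_j=P(\xi=1\mid\F_j),\qquad p_j^+=P(\xi=1\mid\F_j,D_j=0),
\]
with $p_{K+1}$ computed before $Y$ is revealed. Then $p_1=1/2$, and Bayes' rule gives
\begin{equation}\label{drift}
E_Q(p_{j+1}\mid\F_j)=p_j^+=p_j-\frac{\delta_jp_j(1-p_j)}{K+\pi^0u+(1-p_j)\delta_j}.
\end{equation}
The denominator lies in $[K,K+2B]$.

For a fixed history, regard $b=p_{j+1}-p_j^+$ as a function of $Z^0_{j+1}$. Its variance equals its covariance with $\xi$, which is $p_j^+(1-p_j^+)(\pi^{\delta_j}-\pi^0)\kappa b$. By \eqref{dual}, this is at most $\frac14\sqrt2\,\varepsilon$ times its standard deviation. Hence
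\begin{equation}\label{var}
\operatorname{var}_Q(p_{j+1}\mid\F_j)\le\varepsilon^2/8 .
\end{equation}

\subsubsection*{Step 3: The lower bound in part (1)}

Take $a_j=1$ before initiation, $c_j=\lambda(X_j^0)$ and $Y=\xi$. Let $\varepsilon=K^{-1/2}$ and $\delta_j=\delta=\omega(\varepsilon)/(2B)\le1/4$. This law is in $\M_c$.

By \eqref{drift} and \eqref{var}, $p_j-1/2$ is the sum of a martingale with variance at most $1/8$ and a drift of size at most $1/16$. Therefore
\[
E_Q\{p_j(1-p_j)\}\ge\tfrac14-\big(8^{-1/2}+\tfrac1{16}\big)^2\ge\tfrac1{16}.
\]
For the strategy of never treating, $R=1/2$ and $\bar R_1=E_Qp_{K+1}$. Summing \eqref{drift},
\[
R-\bar R_1\ge\frac{K\delta}{16(K+2B)}\ge\frac{\omega(K^{-1/2})}{96B^2}.
\]

\subsubsection*{Step 4: Two laws with the same observed data}

Let $m\ge1$ be the smallest integer with $Lm/K\ge\omega(m^{-1/2})/B$; it is at most $K$. Put
\[
\varepsilon=m^{-1/2},\qquad\delta=\frac{\omega(\varepsilon)}{B^2},\qquad
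\delta_j=\delta\Big(1-\frac{j-1}m\Big)_+,\qquad\gamma=\frac1{40B^2}.
\]
Then $B\delta\le1/2$, $B\delta/m\le L/K$ and $\delta_{K+1}=0$. If $m>1$, minimality gives
\[
L(m-1)/K<\omega\{(m-1)^{-1/2}\}\le\sqrt2\,\omega(\varepsilon).
\]
So $\Omega_K\le3B^2\delta$, whether or not $m=1$.

Let $P_1$ be the law of Step 2 with $a_j=\lambda(X_j^0)$ before initiation, $c_j=0$, and $Y$ Bernoulli with mean $1/4+\xi/2-\gamma\delta_S$. A delay of one landmark changes this mean by at most $\gamma\delta/m\le L/K$. So $P_1\in\M_L$.

Let $P_0$ be the law of the observed data under $P_1$, regarded as a law with no hidden variables. It satisfies Assumption \ref{a1} by \eqref{odds}, and its never-treat law is $Q$. By Bayes' rule, its prognosis is
\[
G_s^0=\frac14+\frac12f(\theta_s,p_s)-\gamma\delta_s,\qquad
f(\theta,p)=\frac{(1+\theta)p}{1+\theta p},\qquad
\theta_s=\frac{K\delta_s}{\lambda_0(K+\lambda_0+\delta_s)}.
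\]
For $s=K+1$ this formula is the conditional mean of $Y$ just before it is revealed. That mean can replace $G^0_{K+1}=Y$ in all the expectations below.

We check Assumption \ref{a2} for $P_0$. Since $B^{-1}\le\lambda_0\le\lambda_0+\delta\le B$,
\[
0\le\theta_s\le B\delta_s\le\tfrac12,\qquad\theta_1\ge\frac\delta{2B^2},\qquad|\theta_{s+1}-\theta_s|\le\frac{B\delta}m .
\]
For $\theta,p\in[0,1]$ we have $|\partial_\theta f|\le1/4$, $|\partial_pf|\le2$ and $|\partial_p^2f|\le4\theta$. Thus \eqref{drift} and \eqref{var} give
\[
\big|E_Q\{f(\theta_{s+1},p_{s+1})\mid\F_s\}-f(\theta_s,p_s)\big|\le\frac{B\delta}{4m}+\frac\delta{2K}+\frac{B\delta}{4m}\le\frac{B\delta}m .
\]
Hence $|E_Q(G^0_{s+1}\mid\F_s)-G_s^0|\le(B/2+\gamma)\delta/m\le L/K$, and $P_0\in\M_L$.

\subsubsection*{Step 5: No strategy is good under both laws}

Let $R_0$ and $R_1$ denote values under $P_0$ and $P_1$. For a strategy $\tau$, put $t=E_1^\infty\delta_\tau$. Under $P_1$,
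\[
R_1(K+1)-R_1(\tau)=\gamma t .
\]
Under $P_0$ we use $f(\theta,p)-p=\theta p(1-p)/(1+\theta p)$. Since $p_1=1/2$,
\[
R_0(1)\ge\tfrac12+\theta_1/10-\gamma\delta\ge\tfrac12+\gamma\delta .
\]
By \eqref{drift}, $(p_j)$ is a $Q$-supermartingale, so $E_Qp_\tau\le1/2$. By the change of measure in \eqref{rep}, $E_Q\delta_\tau=E_1^\infty(W\delta_\tau)\le e^{2B}t$. It follows that
\[
R_0(\tau)\le\tfrac12+E_Q\theta_\tau/8\le\tfrac12+Be^{2B}t .
\]
Combining the last three displays,
\begin{equation}\label{two}
\{R_0(1)-R_0(\tau)\}+\frac{Be^{2B}}\gamma\{R_1(K+1)-R_1(\tau)\}\ge\gamma\delta .
\end{equation}
The output of any procedure has the same distribution under $P_0$ and $P_1$. Averaging \eqref{two} over that distribution shows that one of its two regrets is at least $\delta/C\ge\Omega_K/C$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{c1}]
Both $\omega(K^{-1/2})$ and $\Omega_K$ tend to $\omega(0)$; for the latter, take $m=\lceil K^{1/2}\rceil$. If $\pi\kappa=\pi'\kappa$, then $\|\lambda-b_0-\kappa b\|_\infty\ge|\pi\lambda-\pi'\lambda|/2$ for all $(b_0,b)$. So $\omega(0)=0$ implies \eqref{comp}. The converse follows from \eqref{dual} with $\varepsilon=0$.

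Now suppose that $\lambda=\kappa b$ with $\|\kappa(b^2)\|_\infty<\infty$. Replacing $b$ by $b\one(|b|\le t)$ changes $\kappa b$ by at most $\|\kappa(b^2)\|_\infty/t$. Letting $t\to\infty$ gives $\omega(\varepsilon)\le\varepsilon\|\kappa(b^2)\|_\infty^{1/2}$. In the other direction, $|\kappa\tilde b|\le\{\kappa(\tilde b^2)\}^{1/2}$ for every bounded $\tilde b$, so
\begin{equation}\label{osc}
\omega(\varepsilon)\ge\varepsilon(\max\lambda-\min\lambda)/2\qquad(\varepsilon\le1).
\end{equation}
Thus $\omega(\varepsilon)$ has exact order $\varepsilon$, which gives both rates.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Suppose first that $n\ge K$. Take $\mathcal X=\{0,1\}$, $\lambda(x)=1+x$, and let $\kappa$ be the identity kernel. By \eqref{osc} and $L\le K$, $\Omega_K\ge\frac12(L/K)^{1/3}$. The laws $P_1$ and $P_0$ of Step 4 satisfy Assumption \ref{a4} with $\alpha=0$. The two candidates are $b_j^a=1+Z^0_{j+1}$ and $b_j^a=\bar a_j$ before initiation, each with $b_j^c=0$. The comparators in \eqref{two} belong to $\T$, so the claim follows.

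If $n<K$, we use a standard two-point argument. Take no covariates, $a_j=1$ before initiation and $c_j=0$, so that one candidate suffices. Put
\[
m=\lfloor K(nL^2)^{-1/3}\rfloor\in[1,K],\qquad\delta=\frac{Lm}{4K},\qquad\delta_j=\delta\Big(1-\frac{j-1}m\Big)_+ .
\]
Then $\frac18(L/n)^{1/3}\le\delta\le\frac14(L/n)^{1/3}\le\frac14$. Under two laws, let $Y$ be Bernoulli with mean $1/2\pm\delta_S$. Both satisfy Assumption \ref{a2}. The two regrets of any strategy are nonnegative and sum to $\delta$.

Since $P(S\le m)\le m/K$, the Kullback--Leibler divergence between the two samples is at most $n(m/K)(64/3)\delta^2\le4/3$. The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6) shows that one of the expected regrets is at least $\delta e^{-4/3}/4$.
\end{proof}

\end{document}
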